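# The price of provable robustness via linear regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several training schemes make ReLU networks provably robust by enlarging the linear regions around the data. MMR-Universal of Croce and Hein does so for all $l_p$-norms at once. We ask how much of the robustness that a dataset allows can be proved in this way, and show that the answer is governed by depth. For $n$ points in any norm, $L$ hidden layers can certify most points at a fraction of order $n^{-1/(L-1)}$ of the optimal radius. For $l_\infty$, and for the convex hull of the $l_1$- and $l_\infty$-ball, no width can guarantee more than order $n^{-1/(L+2)}\log n$. The loss is polynomial at every fixed depth for every $p\ge1$. With unrestricted depth, the worst-case loss is $\log n$ up to a factor $\log\log n$.

## 1 Introduction

A ReLU network is easy to verify on a ball where none of its units changes sign, since it is affine there. This observation underlies the certificates and regularizers of Croce et al. (2019), Lee et al. (2019), Singla & Feizi (2019) and Xiao et al. (2019). It is essential for Croce & Hein (2020): a linear region is convex, so if it contains an $l_1$- and an $l_\infty$-ball, it contains their convex hull and hence a large $l_p$-ball for every $p$. Their regularizer MMR-Universal asks for such a region around each training point. We know of no work on whether this request can be met.

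The analogous question has been studied for other certificates. Interval bounds certify any finite dataset at almost the optimal $l_\infty$-radius (Baader et al., 2020). Two hidden layers suffice for this (Wang et al., 2022), while one does not (Mirman et al., 2022). Two layers also suffice for $l_\infty$-distance nets (Zhang et al., 2022). For Lipschitz certificates, limitations are shown by Leino (2023), and width-independent depth bounds in arXiv:2612.49038. Depth hierarchies such as that of Safran (2026), and the bounds of Moshkovitz et al. (2021) for trees on separated data, concern the size of the model. None of these results limits the linear regions of arbitrarily wide networks. The closest geometric problem is the separation of convex bodies by successive straight cuts (Pach & Tardos, 2000; de Berg et al., 2026), usually studied in fixed dimension.

In this paper we determine the trade-off between depth and the radius that linear regions can certify. First, we give a construction that works in every norm and dimension. Then we show that its depth is optimal up to three layers for $l_\infty$ and for the convex hull, and up to a factor $O(\log L)$ for every $l_p$. Finally, we show that a logarithmic loss remains at any depth.

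## 2 Linear regions and the radius they certify

### 2.1 The certificate

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $f$ be a network with $L$ hidden layers, activation $\sigma(t)=\max\{0,t\}$ and pre-activations $g^{(l)}$. The *pattern* of $x$ is the set of units with positive pre-activation. The *decision* at $x$ is $c$ if $f_c(x)>f_s(x)$ for all $s\neq c$.

Freezing the pattern of $x$ turns layer $l\le L+1$ into an affine map $z\mapsto V^{(l)}z+a^{(l)}$, which depends only on the pattern in the layers before $l$. For $x$ with label $c$, set

$$d^B(x)=\min_{l\le L,\ j:\,V^{(l)}_j\ne0}\frac{|g^{(l)}_j(x)|}{\|V^{(l)}_j\|_*},\qquad d^D(x)=\min_{s\ne c}\frac{f_c(x)-f_s(x)}{\|V^{(L+1)}_c-V^{(L+1)}_s\|_*}.$$

The *certified radius* of Croce et al. (2019) is $\rho(x)=\min\{d^B(x),d^D(x)\}$ if the decision at $x$ is $c$, and $0$ otherwise. Empty minima and positive numbers divided by zero count as $\infty$.

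**Proposition 2.1.** *For $r>0$, we have $\rho(x)\ge r$ if and only if the pattern is constant and the decision is $c$ on the open ball of radius $r$ around $x$. The points with a given pattern and decision form a convex set.*

We write $\rho_p$ for the $l_p$-norm. Given $\epsilon_1>\epsilon_\infty>0$, let $C$ be the convex hull of the $l_1$-ball of radius $\epsilon_1$ and the $l_\infty$-ball of radius $\epsilon_\infty$. For the norm with unit ball $C$, Proposition 2.1 gives

$$\rho_C(x)=\min\{\rho_1(x)/\epsilon_1,\ \rho_\infty(x)/\epsilon_\infty\}.$$

Thus MMR-Universal with margins $r\epsilon_1$ and $r\epsilon_\infty$ vanishes at $x$ exactly when $\rho_C(x)\ge r$. Moreover, the $l_p$-guarantee in Theorem 4.1 of Croce & Hein (2020) is a lower bound on $\rho_p(x)$, so every limit on $\rho_p$ applies to it.

### 2.2 The efficiency of the certificate

A *dataset* is a list of $n$ labelled points with at least two labels. Its *optimal radius* $\epsilon>0$ is half the least distance between points with different labels. This is the largest radius at which any classifier can be robust on all the data.

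In $l_\infty$, two hidden layers are robust at any $r<\epsilon$, by the standard construction

$$f_c(z)=\sum_{i:\,y_i=c}\sigma\Big(1-\frac1{\epsilon-r}\sum_{k=1}^d\big[\sigma(z_k-x_{ik}-r)+\sigma(x_{ik}-z_k-r)\big]\Big).\tag{1}$$

**Definition 2.1.** *For a dataset, take the supremum of $r/\epsilon$ over all $r$ such that some network with at most $L$ hidden layers, of any width, has $\rho_p\ge r$ on a fraction at least $1-\delta$ of the points. The efficiency $\lambda_p(n,L,\delta)$ is the infimum of this quantity over all dimensions and all datasets with at most $n$ points. We define $\lambda_C$ in the same way, and allow $L=\infty$.*

Our hard datasets contain repeated points. This is only a convenience, since $\rho$ is $1$-Lipschitz in $x$ and copies can be moved slightly apart. They can also be rescaled to lie in $[0,1]^d$. Below, $c_1,c_2,\dots$ are positive absolute constants.

## 3 Guarantees attainable with $L$ hidden layers in any norm

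A unit of the first layer defines a hyperplane that extends through the whole space, and so can spoil the certificates of points it was not meant to separate. A unit of a later layer can be confined to one cell of the earlier layers. Depth therefore acts as a number of rounds of cutting.

**Theorem 3.1.** *Let $L\ge2$ and $\delta\in(0,1)$. For every norm on $\mathbb R^d$ and every dataset of $n$ points, there is a network with $L$ hidden layers and width at most $d+8n$ such that*

$$\rho(x)\ \ge\ \frac{\delta\,\epsilon}{6(L-1)^2\,n^{1/(L-1)}}$$

*at all but $\delta n$ of the points.*

The bound depends neither on the dimension nor on the number of classes. Applied to $C$, it gives a single network on which MMR-Universal, with the corresponding margins, vanishes at all but $\delta n$ points.

The proof does not try to make the cells small. Each round instead reduces, by a factor $n^{1/(L-1)}$, the number of points of a cell that can lie in the tail of a linear functional. The next round cuts only through such tails.

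## 4 Limits of $L$ hidden layers at arbitrary width

### 4.1 The $l_\infty$-ball and the convex hull of the $l_1$- and $l_\infty$-ball

On the following datasets, each layer adds the same amount of certified accuracy, and a polynomial reduction of the radius adds almost none.

**Theorem 4.1.** *Let $J\ge2$ and $k\ge4$ be integers and $\eta\in(0,\frac14]$. For the $l_\infty$-norm, and for the norm of $C$ with any $\epsilon_1,\epsilon_\infty$, there is a dataset with two classes of equal size and*

$$n\le(c_1J^4\eta^{-2}k\ln k)^{J+1}$$

*such that for every $L\in\{1,\dots,J\}$:*

1. *every network with at most $L$ hidden layers has $\rho\ge4\epsilon/k$ on a fraction at most $\frac12+\frac L{2J}+\eta$ of the points;*
2. *some network with $L$ hidden layers has $\rho\ge(1-\eta)\epsilon$ on a fraction at least $\frac12+\frac L{2J}$ of the points.*

So $J$ layers certify all points at almost the optimal radius. For small $\eta$, with $J-1$ layers a fixed fraction remains uncertified even at radius $n^{-1/(J+1)+o(1)}\epsilon$. By (1), robustness itself needs only two layers. The hierarchy is caused entirely by the certificate.

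**Corollary 4.1.** *Fix $L\ge2$ and $0<\delta\le\frac1{4(L+1)}$. For $\lambda\in\{\lambda_\infty,\lambda_C\}$ and all large $n$,*

$$\frac{\delta}{6L^2}\,n^{-1/(L-1)}\ \le\ \lambda(n,L,\delta)\ \le\ c_2L^6\,n^{-1/(L+2)}\ln n.$$

In particular, for small fixed $\delta$ and large $n$, any depth above $1/\alpha+1$ guarantees the radius $n^{-\alpha}\epsilon$, and no depth below $1/\alpha-2$ does.

In the construction, one class sits at the origin and the other consists of $J$ levels. Any set of hyperplanes that cuts part of one level off from the origin passes very close to an equally large part of the next. Hence a layer can safely remove only one level's worth of points.

### 4.2 All $l_p$-norms

The points of Theorem 4.1 are sums of many vectors with disjoint supports. Such sums stay bounded in $l_\infty$ but grow quickly in $l_1$ or $l_2$, and the argument degrades. We use instead weighted indicators of affine subspaces over a finite field, whose Euclidean norms grow slowly from level to level. The resulting example embeds in every normed space of large dimension.

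**Theorem 4.2.** *Fix $L\ge1$ and $\eta\in(0,\frac12)$, and put $J=\lceil(L+1)/\eta\rceil$. For all large $n$, every normed space of sufficiently large dimension contains a dataset of at most $n$ points, with two classes of equal size, on which every network with at most $L$ hidden layers has*

$$\rho\ \ge\ n^{-c_3/(J\ln J)}\,\epsilon$$

*on a fraction at most $\frac12+\eta$ of the points.*

A constant classifier already certifies half of the points. Taking $\eta=\frac14$ and using Theorem 3.1, we get for every $p\in[1,\infty]$, fixed $L\ge2$ and $\delta\in(0,\frac14)$, and large $n$,

$$\frac{\delta}{6L^2}\,n^{-1/(L-1)}\ \le\ \lambda_p(n,L,\delta)\ \le\ n^{-c_4/(L\ln L)}.$$

## 5 Networks of unrestricted depth

With $L\approx\ln n$, Theorem 3.1 loses a factor $O(\log^2n)$. More depth improves this, but cannot remove the loss.

**Theorem 5.1.** *For every norm, $\delta\in(0,1)$ and dataset of $n\ge4$ points, some network has $\rho\ge c_5\delta\epsilon/(\ln n\,\ln\ln n)$ at all but $\delta n$ points. Conversely, for fixed $\delta\in(0,c_6]$, $\lambda\in\{\lambda_\infty,\lambda_C\}$ and all large $n$,*

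$$\lambda(n,\infty,\delta)\le c_7\,\delta/\ln n .$$

The first part applies the region-growing argument of Seymour (1995) to halfspaces. Related sparse cuts appear in Indyk (2001) and Makarychev & Shan (2021). The second part combines expanders, the usual obstacle to such decompositions (Leighton & Rao, 1999), with the convexity of linear regions.

## 6 Conclusion

Certifying through linear regions costs, in the worst case, a factor $n^{1/(L+O(1))}$ in the radius, and width cannot compensate for missing depth. Our hard datasets are large and artificial, and the results concern the given sample rather than generalization. They do not restrict verifiers that tolerate unstable units, such as those Croce & Hein (2020) use in their experiments. Three gaps remain open: the three layers in Corollary 4.1, the factor $\ln L$ for finite $p$, and the factor $\ln\ln n$ in Theorem 5.1.

## A Linear regions and the radius they certify

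### A.1 Proof of Proposition 2.1

Let $\rho(x)\ge r$ and $\|z-x\|<r$. If the patterns of $x$ and $z$ agree before layer $l$, then $g^{(l)}(z)=V^{(l)}z+a^{(l)}$. A unit with $V^{(l)}_j=0$ has the same value at both points. Any other unit has the same sign, because its hyperplane is at distance at least $r$ from $x$. By induction the patterns agree, and the same argument applies to $f_c-f_s$.

The converse holds because a non-constant affine function that vanishes in an open ball takes both signs there. Finally, prescribing the pattern layer by layer, and then the decision, imposes only strict and weak linear inequalities. $\square$

### A.2 Change of norm

Let $T$ be a linear map of operator norm at most $1$ between normed spaces. By Proposition 2.1, if $f$ has $\rho\ge r$ at $Tx$, then the network $f\circ T$, which has the same depth, has $\rho\ge r$ at $x$.

The dual norm of $C$ is $\max\{\epsilon_1\|w\|_\infty,\epsilon_\infty\|w\|_1\}$. Let $T$ repeat each coordinate $\lceil\epsilon_1/\epsilon_\infty\rceil$ times and multiply by $\epsilon_\infty$. Let $P$ average each group of copies and divide by $\epsilon_\infty$. Then $\|Tz\|_C\le\|z\|_\infty$. Each coordinate of $P$ has dual norm $1$, so $\|Py\|_\infty\le\|y\|_C$. Since $PT$ is the identity, $T$ is an isometry, and networks transfer in both directions. It therefore suffices to prove Theorem 4.1 and the second part of Theorem 5.1 for $l_\infty$.

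## B Guarantees attainable with $L$ hidden layers in any norm

### B.1 From cuts to networks

A *cutting scheme with margin $r$* starts with one cell containing all the data. In each round, every cell $S$ receives a finite set $\mathcal H_S$ of hyperplanes. Some points of $S$ are discarded, including all those within distance $r$ of a hyperplane of $\mathcal H_S$. The others are grouped into new cells according to their sides of these hyperplanes. A *survivor* is a point that is never discarded, and its *ball* is the closed ball of radius $r$ around it.

**Lemma B.1.** *For a scheme with $T$ rounds, there are $T$ hidden layers whose pattern is constant on each survivor's ball. For each final cell $S$, some affine function $\chi_S$ of the last layer equals $0$ on the balls of $S$ and is at least $1$ on the other balls. The layer of each round has $d+4\sum_S(|\mathcal H_S|+1)$ units.*

*Proof.* Each layer carries the input in $d$ units $\sigma(z_i+\Lambda)$, which are active on all balls for large $\Lambda$. Start with $\chi=0$ for the initial cell, and suppose $\chi_S$ is available for the current cells.

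Represent the hyperplanes of $\mathcal H_S$ by affine functions $h$, and include the function $h\equiv1$. For each $h$ and each sign put $u=\Lambda(\pm h-\Lambda\chi_S)$. For large $\Lambda$, we have $u\ge2$ on the balls of the survivors in $S$ with $\pm h>0$, and $u\le-1$ on all other balls. So the units $\sigma(u)$ and $\sigma(u-1)$ do not change sign on any ball, and their difference $I_{S,\pm h}$ is the indicator of the first group of balls.

For the new cell $S'\subseteq S$ with signs $(s_h)$, take $\chi_{S'}=\sum_h(1-I_{S,s_hh})$. $\square$

If every final cell has a single label, add a hidden layer with units $\sigma(\frac12-\chi_S)$, and let $f_c$ be the sum of those with label $c$. This network has $T+1$ hidden layers and $\rho\ge r$ at every survivor.

### B.2 Proof of Theorem 3.1

Scale so that $\epsilon=1$, and put

$$T=L-1,\qquad\tau=\frac2T,\qquad M_j=n^{1-j/T},\qquad r=\frac{\delta}{6T^2n^{1/T}}.$$

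A *$j$-split* of a set of data points is a pair $(w,\alpha)$ with $\|w\|_*=1$ such that at least $M_j$ of the points satisfy $\langle w,x\rangle\le\alpha$ and at least $M_j$ satisfy $\langle w,x\rangle\ge\alpha+j\tau$. A set without a $j$-split has no subset with one. We ensure that no cell has a $j$-split after round $j$. As $M_T=1$, the final cells then have diameter less than $2$, hence a single label.

In round $j$, consider a cell $S$. We maintain an auxiliary partition of $S$, initially $\{S\}$. Suppose some part has a $j$-split $(w,\alpha)$. Then one of the intervals

$$(\alpha,\ \alpha+\tau/2),\qquad(\alpha+j\tau-\tau/2,\ \alpha+j\tau)$$

contains $\langle w,x\rangle$ for at most $M_{j-1}$ points of the whole cell $S$. For $j=1$ this is trivial. For $j\ge2$ it holds because $(w,\alpha+\tau/2)$ is not a $(j-1)$-split of $S$.

Since $\tau\ge6r$, this interval contains $\lfloor\tau/6r\rfloor\ge\tau/12r$ disjoint closed intervals of length $2r$. One of them contains at most $12rM_{j-1}/\tau$ of the values. Let $t$ be its midpoint. Add the hyperplane $\langle w,\cdot\rangle=t$ to $\mathcal H_S$, and split only the part under consideration, according to whether $\langle w,x\rangle\le t$.

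Both new parts have at least $M_j$ points. So after at most $|S|/M_j$ steps, no part has a $j$-split. Now discard the points of $S$ within distance $r$ of a hyperplane of $\mathcal H_S$. Every new cell lies in one part, and so has no $j$-split.

The round uses at most $n/M_j\le n$ hyperplanes and discards at most

$$\frac n{M_j}\cdot\frac{12rM_{j-1}}\tau=6rTn^{1/T}\cdot n=\frac{\delta n}T$$

points. There are at most $n$ cells, so Section B.1 gives the required network. $\square$

## C Limits of $L$ hidden layers at arbitrary width

### C.1 From networks to families of hyperplanes

An *$r$-family* is a finite set of pairs $(w,t)$ with $\|w\|_*=1$ and $t\ge r$. It *detaches* $x$ if $\langle w,x\rangle>t$ for some member and $|\langle w,x\rangle-t|\ge r$ for all members.

**Lemma C.1.** *Consider a network with $L$ hidden layers and two classes. Suppose the origin has label $1$ and $\rho(0)\ge r$. Then there are $r$-families $\mathcal H_1,\dots,\mathcal H_{L+1}$, with $|\mathcal H_{L+1}|\le1$, such that each $x$ with label $2$ and $\rho(x)\ge r$ is detached by one of them.*

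*Proof.* Freeze the pattern of the origin. Let $\mathcal H_l$ consist of the zero sets of the non-constant pre-activations of layer $l$. Let $\mathcal H_{L+1}$ consist of the zero set of $f_1-f_2$, if this function is non-constant. All these hyperplanes are at distance at least $r$ from the origin, so they form $r$-families.

Let $l$ be the first layer where the patterns of $x$ and $0$ differ, or $l=L+1$ if they agree. Both points have the same $V^{(l)}$ and $a^{(l)}$. Hence $x$ is at distance at least $r$ from every member of $\mathcal H_l$. A unit of layer $l$, or the decision if $l=L+1$, distinguishes the two points, so some member separates them. $\square$

In both constructions, class 2 is divided into levels $0,\dots,J-1$. Given an $r$-family, we will define *reached* and *near* points so that near points are reached, and detached points are reached but not near. Let $\alpha_j$ and $\beta_j$ be the fractions of reached and near points in level $j$. If $\beta_j\ge\alpha_{j-1}-\zeta$ for all $j\ge1$, the detached fractions of the levels add up to at most

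$$\sum_{j=0}^{J-1}(\alpha_j-\beta_j)\le\alpha_{J-1}+\sum_{j=1}^{J-1}(\alpha_{j-1}-\beta_j)\le1+J\zeta.\tag{2}$$

### C.2 Proof of Theorem 4.1

Put $m=2Jk$, $r=2/k$, $\xi=\eta/(3J)$ and $K=\lfloor2/\eta\rfloor+1$. Choose a prime $b$ with

$$200J\xi^{-2}m\ln k\le b\le400J\xi^{-2}m\ln k.$$

Then $K,k\le\xi b$ and $b\ge100\xi^{-2}m\ln m$. Let $N=b^J$, and fix $A_0\subset\mathbb F_b$ with $|A_0|=K$.

**Supports.** The coordinates are the elements of $\mathbb F_b^J$. Level $j$ has $N$ indices $\iota=(u_0,\dots,u_j,a_{j+1},\dots,a_{J-1})\in\mathbb F_b^J$, with coordinate sets

$$Z_\iota=\Big\{\Big(u_0+\sum_{i=1}^ju_ia_i,\ a_1,\dots,a_{J-1}\Big):\ a_1,\dots,a_j\in\mathbb F_b\Big\}.$$

Let $P_\iota\subseteq Z_\iota$ be the subset with $a_1,\dots,a_j\in A_0$. For $j\ge1$ and $a\in\mathbb F_b$, the *child* $\iota^a$ in level $j-1$ is

$$\iota^a=(u_0+u_ja,\ u_1,\dots,u_{j-1},\ a,\ a_{j+1},\dots,a_{J-1}).$$

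These sets have four properties.

- (a) $Z_\iota$ is the disjoint union of the sets of its $b$ children.
- (b) An index $\kappa$ of level $j-1$ has $b$ parents $\iota$, one for each value of $u_j$, and the sets $Z_\iota\setminus Z_\kappa$ are disjoint. Indeed, a common point of two parents of $\kappa=\iota^a$ satisfies $(u_j-u_j')(a_j-a)=0$.
- (c) The $b$ indices of a level that differ only in $u_0$ have disjoint sets.
- (d) If $\iota$ has level $j$ and $\kappa$ is another index of level at most $j$, then $|P_\iota\cap Z_\kappa|\le|P_\iota|/K$. Indeed, a lower level fixes $a_j$. In the same level, the intersection is empty or satisfies an affine equation that determines one $a_i$ from the others.

**Points.** Each index gives $k+1$ points $x_\iota(\theta)$, with $\theta\in\{0,\dots,k\}$. In level $0$ they all equal the basis vector $e_\iota$. In higher levels,

$$x_\iota(\theta)=\sum_{a\in A_0}x_{\iota^a}(0)+\sum_{a\notin A_0}\frac{o_{\iota,a}+\theta}m\;x_{\iota^a}(\phi_{\iota,a}),$$

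where $o_{\iota,a}\in\{-k,\dots,m\}$ and $\phi_{\iota,a}\in\{0,k\}$ are chosen below. By induction, $x_\iota(\theta)$ is supported in $Z_\iota$, equals $1$ on $P_\iota$, and has $l_\infty$-norm at most $(1+\frac1{2J})^J<2$. It is affine in $\theta$.

These $J(k+1)N$ points form class 2. Class 1 consists of equally many copies of the origin. Thus $\epsilon=\frac12$, $r=4\epsilon/k$ and $n\le b^{J+1}$, which is the stated size bound.

**Choice of $o$ and $\phi$.** Fix $j\ge1$. A *request* assigns to some indices $\kappa$ of level $j-1$ a pair $(\phi(\kappa),\tau(\kappa))\in\{0,k\}\times\{1,\dots,m\}$. A requested child $\kappa=\iota^a$ with $a\notin A_0$ *serves* $(\iota,\theta)$ if

$$\phi_{\iota,a}=\phi(\kappa)\qquad\text{and}\qquad o_{\iota,a}+\theta=\tau(\kappa).$$

Call $\iota$ *rich* if at least $\xi b$ of its children with $a\notin A_0$ are requested. Call a rich $\iota$ *bad* if, for some $\theta$, fewer than $\xi b/(8m)$ children serve $(\iota,\theta)$.

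Choose all $o_{\iota,a}$ and $\phi_{\iota,a}$ independently and uniformly, and fix a request. Each requested child with $a\notin A_0$ serves a given $(\iota,\theta)$ with probability $1/(2(m+k+1))\ge1/(4m)$. By the Chernoff bound, $\iota$ is bad with probability at most $(k+1)e^{-\xi b/(32m)}$, independently for different $\iota$. There are $(2m+1)^N$ requests. So the probability that some request has at least $\xi N$ bad indices is at most

$$\Big(2(2m+1)(k+1)\,e^{-\xi^2b/(32m)}\Big)^N\le\big(m^3\,m^{-100/32}\big)^N<1.$$

In each level, fix a choice for which every request has fewer than $\xi N$ bad indices.

**One family detaches about one level.** Fix an $r$-family and put $\gamma_j=4j/m<r$. A point $x$ of level $j$ is *reached* if $\langle w,x\rangle\ge t-\gamma_j$ for some member. It is *near* if $|\langle w,x\rangle-t|\le\gamma_j$ for some member. We show that $\beta_j\ge\alpha_{j-1}-4\xi$.

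Request each index $\kappa$ of level $j-1$ that has a reached point. Since $x_\kappa$ is affine in $\theta$, there are an endpoint $\phi(\kappa)\in\{0,k\}$ and a member $(w_\kappa,t_\kappa)$ with

$$0<t_\kappa-\gamma_{j-1}\le v_\kappa:=\langle w_\kappa,x_\kappa(\phi(\kappa))\rangle\le2.$$

Let $\tau(\kappa)\in\{1,\dots,m\}$ be minimal with $\tau(\kappa)v_\kappa/m\ge t_\kappa-\gamma_{j-1}$. Then

$$|\tau(\kappa)v_\kappa/m-t_\kappa|\le\gamma_{j-1}+2/m.\tag{3}$$

By (b), the average fraction of requested children is at least $\alpha_{j-1}$. For an index that is not rich, this fraction is at most $\xi+K/b\le2\xi$. Hence a fraction at least $\alpha_{j-1}-3\xi$ of the indices of level $j$ are rich and not bad.

Call a parent $\iota$ of a requested $\kappa$ *noisy for $\kappa$* if $\sum_{z\in Z_\iota\setminus Z_\kappa}|w_\kappa(z)|>1/m$. By (b) and $\|w_\kappa\|_1=1$, there are at most $mN$ noisy pairs. Suppose $\kappa$ serves $(\iota,\theta)$ and the pair is not noisy. The coordinates in $Z_\kappa$ contribute $\tau(\kappa)v_\kappa/m$ to $\langle w_\kappa,x_\iota(\theta)\rangle$. The others contribute at most $2/m$ in absolute value. By (3), $x_\iota(\theta)$ is near.

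A pair $(\iota,\kappa)$ serves at most one value of $\theta$. So among the points of rich indices that are not bad, at most $mN\cdot8m/(\xi b)$ fail to be near. As a fraction of the $(k+1)N$ points of the level, this is at most $16Jm/(\xi b)\le\xi$. This proves $\beta_j\ge\alpha_{j-1}-4\xi$. By (2), the family detaches a fraction at most $1/J+4\xi$ of class 2.

**Part 1.** If $\rho(0)<r$, at most half of the points have $\rho\ge r$. Otherwise apply Lemma C.1. A single pair $(w,t)$ can detach $x_\iota(\theta)$ only if $\sum_{z\in Z_\iota}|w(z)|>1/k$. By (c), $\mathcal H_{L+1}$ therefore detaches a fraction at most $k/b\le\xi$ of class 2. The fraction of class 2 with $\rho\ge r$ is thus at most

$$L(1/J+4\xi)+\xi\le L/J+5J\xi\le L/J+2\eta.$$

**Part 2.** Let $w_\iota$ be the uniform probability vector on $P_\iota$, so that $\langle w_\iota,x_\iota(\theta)\rangle=1$. By (d), $\langle w_\iota,x\rangle\le2/K$ at the origin and at the points of all other indices of the same or a lower level. The hyperplane $\langle w_\iota,\cdot\rangle=\frac12+\frac1K$ separates these two groups with margin $\frac12-\frac1K>(1-\eta)\epsilon$.

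In round $l=1,\dots,L$, cut the cell of the origin with these hyperplanes for all $\iota$ of level $J-l$. No point is discarded, and the final cell $S$ of the origin contains exactly class 1 and the levels below $J-L$. Take the $L$ layers of Lemma B.1 with outputs $f_1=\frac12$ and $f_2=\chi_S$. This certifies class 1 and the top $L$ levels. $\square$

### C.3 Proof of Corollary 4.1

The left inequality follows from Theorem 3.1. For the right one, apply Theorem 4.1 with $J=L+1$, $\eta=1/(8J)$ and $k=\lfloor n^{1/(L+2)}/(64c_1J^6\ln n)\rfloor$. For large $n$ we have $k\ge4$, and the dataset has at most $n$ points. The fraction with $\rho\ge4\epsilon/k$ is at most $1-\frac3{8J}<1-\delta$. Hence $\lambda\le4/k$. $\square$

### C.4 Proof of Theorem 4.2

We first work in $l_2$. Let $\nu$ be the least positive integer with $D:=2^\nu\ge8\nu J$, so that $D=O(J\ln J)$. Let $K$ be a power of two. The notation $o(\cdot)$ refers to $K\to\infty$ with $J$ fixed, and is uniform over families of hyperplanes. Put

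$$A=K^3,\qquad Z=\mathbb F_A^{14D},\qquad r=K^{17D/2},\qquad\gamma_i=K^{1-2^i},\qquad B_i=K^{2^i}.$$

Then $\gamma_0=1$, $\gamma_{i-1}^2B_i=K^2$ and $\gamma_i/\gamma_{i-1}=B_i^{-1/2}$. Our points lie in $\mathbb R^Z$, and products of vectors are coordinatewise.

**Random multipliers.** Let $G$ be the set of midpoints of $K^D$ equal subintervals of $[-1,1]$. For each $i=1,\dots,\nu$ take two $4$-wise independent families:

- $(s_{i,a})_{a\le B_i}$, uniform on $G$;
- $(\ell_{i,a})_{a\le B_i}$, uniform on the affine functions $Z\to\mathbb F_A$.

The $2\nu$ families are independent of each other. Each range has a size that is a power of two and at least $B_i$. So each family can be realized by evaluating a random polynomial of degree at most three over a finite field, which has $K^{O(D)}$ equally likely outcomes.

Let $h_{i,a}(z)$ be $1$ if $\ell_{i,a}(z)=0$ and $-1/(A-1)$ otherwise. The coordinates of $h_{i,a}$ are pairwise independent, with mean $0$ and variance $1/(A-1)$. Define

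$$\Gamma=1+\sum_{i=1}^\nu\gamma_{i-1}\sum_{a\le B_i}s_{i,a}h_{i,a}.$$

At a fixed $z$, the summands are $4$-wise independent, centered and bounded by $1$. Their variances add up to at most $v=\nu K^2/(A-1)=o(1)$. Hence $\mathbb E(\Gamma(z)-1)^4\le v+3v^2$.

Take independent copies $\Gamma_1,\dots,\Gamma_{J-1}$ and put $g_j=\Gamma_1\cdots\Gamma_j$, with $g_0=1$. By independence and Minkowski's inequality,

$$\mathbb E(g_j(z)-1)^4=o(1)\quad\text{uniformly in }z\text{ and }j.\tag{4}$$

**Points.** For $j=0,\dots,J-1$, let $F_j$ be the image of a fixed affine subspace of dimension $6D+\nu j$ under one uniformly random affine bijection of $Z$, independent of the multipliers. Put

$$X_j=g_j\mathbf 1_{F_j}.$$

The whole experiment has $K^{O(D^2)}$ equally likely outcomes, and $K^{18D}\le|F_j|\le K^{18D+3D/8}$. By (4) and Markov's inequality, with probability $1-o(1)$,

$$\tfrac12K^{9D}\le\|X_j\|_2\le R:=2K^{9D+3D/16}.\tag{5}$$

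Class 2 lists $X_j$ for every $j$ and every outcome in which $X_j$ satisfies (5). Class 1 consists of equally many copies of the origin. Thus $\epsilon\ge K^{9D}/4$.

Fix an $r$-family. A vector $x$ is *reached* if $\langle w,x\rangle\ge t/2$ for some member. It is *near* if $|\langle w,x\rangle-t|\le r/2$ for some member. Near vectors are reached because $t\ge r$. Let $\alpha_j$ and $\beta_j$ be the probabilities that $X_j$ is reached and near. We claim that

$$\beta_j\ge\alpha_{j-1}-o(1).\tag{6}$$

**Children.** Write $g=g_{j-1}$, $\Gamma=\Gamma_j$ and $F=F_j$, and let $s,\ell,h$ refer to $\Gamma$. For each of the at most $K^{2D}$ tuples $a=(a_1,\dots,a_\nu)$ with $a_i\le B_i$, put

$$E_a=\{z:\ell_{i,a_i}(z)=0\text{ for all }i\},\qquad Y_a=g\mathbf 1_{F\cap E_a},\qquad\mu_a=1+\sum_i\gamma_{i-1}s_{i,a_i}.$$

Call $a$ *generic* if $F\cap E_a$ is nonempty and has codimension $\nu$ in $F$. This has probability $1-o(1)$. Given that $a$ is generic, $F\cap E_a$ is a uniformly random affine subspace of its dimension, by affine invariance, and is independent of $g$. So $Y_a$ then has the law of $X_{j-1}$.

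Call $a$ *active* if it is generic, $Y_a$ is reached and $\|Y_a\|_2\le R$. Each $a$ is active with probability at least $\alpha_{j-1}-o(1)$. For active $a$, let $(w_a,t_a)$ be the first member, in a fixed order, that reaches $Y_a$, and put

$$\tau_a=\frac{t_a}{\langle w_a,Y_a\rangle}-1\in[-1,1].$$

For all other $a$ put $w_a=0$.

**Some child has the right coefficient.** Condition on $g$, $F$ and all $\ell_{i,a}$. This fixes the active tuples and the numbers $\tau_a$, and does not affect $s$. For $0\le i\le\nu$, call a suffix $(a_{i+1},\dots,a_\nu)$ *good* if it extends to an active $a$ with

$$\Big|\tau_a-\sum_{i'\le i}\gamma_{i'-1}s_{i',a_{i'}}\Big|\le\gamma_i.$$

For $i=0$, good means active.

For step $i\ge1$, condition also on the families $s_{i',\cdot}$ with $i'<i$. Consider a suffix $(a_{i+1},\dots,a_\nu)$ such that $(a_i,\dots,a_\nu)$ is good for at least $K^{-1/2}B_i$ values of $a_i$. For each such value fix an extension witnessing this, with residual $y_{a_i}\in[-\gamma_{i-1},\gamma_{i-1}]$. The events

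$$|y_{a_i}-\gamma_{i-1}s_{i,a_i}|\le\gamma_i$$

are pairwise independent, and any one of them makes the suffix good. Each asks $s_{i,a_i}$ to lie in a subinterval of $[-1,1]$ of length at least $B_i^{-1/2}\ge K^{-D/2}$, so each has probability at least $B_i^{-1/2}/4$. The expected number that occur is at least $K^{-1/2}B_i^{1/2}/4\ge K^{1/2}/4$. By Chebyshev's inequality, none occurs with probability at most $4K^{-1/2}$.

The suffixes not considered account for a density at most $K^{-1/2}$ of the previous good suffixes. So the expected density of good suffixes falls by at most $5K^{-1/2}$ per step. At $i=\nu$ we conclude that, with probability at least $\alpha_{j-1}-o(1)$, some active $a$ satisfies

$$|\mu_a\langle w_a,Y_a\rangle-t_a|\le\gamma_\nu R=2K^{8D+3D/16+1}=o(r).\tag{7}$$

**The other terms are negligible.** Since $h_{i,a_i}=1$ on $E_a$,

$$|\langle w_a,X_j\rangle-\mu_a\langle w_a,Y_a\rangle|\le\Delta_a:=\sum_i\sum_{a'\ne a_i}|\langle w_a,Y_ah_{i,a'}\rangle|+\sum_{z\in F\setminus E_a}|w_a(z)g_j(z)|.$$

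In the first sum, $h_{i,a'}$ is independent of $(w_a,Y_a)$. Given the latter, a term has second moment $\sum_zw_a(z)^2Y_a(z)^2/(A-1)\le\|Y_a\|_\infty^2$. By (4), its expectation is therefore at most

$$\mathbb E\|Y_a\|_\infty\le\Big(\mathbb E\sum_{z\in F}g(z)^4\Big)^{1/4}\le2|F|^{1/4}\le2K^{5D}.$$

There are at most $2K^D$ such terms.

The second sum vanishes unless $a$ is generic. In that case, condition on all the randomness of the multipliers and on $F\cap E_a$, which fixes $w_a$. The conditional law of $F$ is invariant under the affine bijections that fix $E_a$ pointwise, and these act transitively on $Z\setminus E_a$. So each $z\notin E_a$ lies in $F$ with probability at most $|F|/|Z\setminus E_a|\le2|F|/|Z|$. By Cauchy–Schwarz and (4), the second sum has expectation at most

$$\frac{2|F|}{|Z|}\,\mathbb E\|g_j\|_2\le\frac{4|F|}{|Z|^{1/2}}\le4.$$

Altogether $\mathbb E\sum_a\Delta_a\le8K^{8D}=o(r)$. So with probability $1-o(1)$, all $\Delta_a$ are at most $r/4$. Together with (7), this proves (6).

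**Conclusion.** By (2), (5) and (6), every $r$-family detaches a fraction at most $1/J+o(1)$ of class 2. By Lemma C.1, for large $K$ the fraction of all points with $\rho_2\ge r$ is at most

$$\frac12+\frac{L+1}{2J}+o(1)\le\frac12+\eta.$$

By the theorem of Dvoretzky (1961), every normed space of sufficiently large dimension admits a linear map $T$ from $\mathbb R^Z$ with $\frac12\|x\|_2\le\|Tx\|\le\|x\|_2$. By Section A.2, the same bound holds for the image of the dataset, where $r/\epsilon\le8K^{-D/2}$.

The dataset has at most $K^{c_8D^2}$ points. Take the largest power of two $K$ with $K^{c_8D^2}\le n$. For large $n$ we have $8K^{-D/2}\le n^{-1/(3c_8D)}$, and $D=O(J\ln J)$ gives the theorem. $\square$

## D Networks of unrestricted depth

### D.1 Proof of the first part of Theorem 5.1

Scale so that $\epsilon=1$, and put

$$k=\Big\lceil\frac{2\ln n\cdot\ln\log_2n}\delta\Big\rceil,\qquad\theta=\frac{\ln\log_2n}k,\qquad r=\frac1{4k}.$$

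We build a cutting scheme with one cut per round. Take a cell $S$ containing two different labels. Some $w$ with $\|w\|_*=1$ takes values on $S$ that differ by at least $2$. Replacing $w$ by $-w$ if necessary, at most $|S|/2$ points satisfy $\langle w,x\rangle<\alpha+1$, where $\alpha=\min_{x\in S}\langle w,x\rangle$.

For $0\le i\le k$, let $n_i$ count the points of $S$ with $\langle w,x\rangle\le\alpha+3ri$. The numbers $\psi_i=\ln(|S|/n_i)$ lie in $[\ln2,\ln n]$, so some $i<k$ has $\psi_{i+1}\ge e^{-\theta}\psi_i$. Then $\ln(n_{i+1}/n_i)\le\theta\psi_i\le1$, and therefore

$$n_{i+1}-n_i\le2\theta\,n_i\ln(|S|/n_i).$$

Discard these $n_{i+1}-n_i$ points and cut at $\alpha+3r(i+\frac12)$. Charge $2\theta\ln(|S|/n_i)$ to each of the $n_i$ points of the new lower cell.

Cells only shrink, so the charges to any one point telescope to at most $2\theta\ln n\le\delta$. Thus at most $\delta n$ points are discarded. After fewer than $n$ rounds every cell has a single label, and Section B.1 gives the network. $\square$

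### D.2 Proof of the second part of Theorem 5.1

There is $h\in(0,1]$ such that, for every large even $N$, some cubic graph $G$ on $N$ vertices has at least $h|U|$ edges leaving each vertex set $U$ with $|U|\le N/2$ (Bollobás, 1988). Let $\delta\le h/100$ and $k=\lfloor h/(100\delta)\rfloor$. Take the largest even $N$ with $5kN/2\le n$.

Put $R=\lfloor\log_2(N/6)\rfloor$. A ball of radius $R$ in $G$ has at most $3\cdot2^R\le N/2$ vertices. By Hall's theorem, some permutation $\pi$ of the vertices moves each vertex a distance greater than $R$.

Replace each edge of $G$ by a path with $k$ edges. Embed the resulting graph in $l_\infty$ by $\Phi(v)=(\operatorname{dist}(v,u))_u$. Class 1 consists of the images of all its vertices. Class 2 consists of $k$ copies of $\frac12(\Phi(v)+\Phi(\pi v))$ for each vertex $v$ of $G$. There are $n'\le5kN/2$ points. Coordinate $u$ is $0$ at $\Phi(u)$ and at least $kR/2$ at every midpoint, so $\epsilon\ge kR/4$.

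Suppose some network has $\rho_\infty\ge2$ at all but $\delta n'$ points. Delete each edge of $G$ whose path, ends included, contains a point with $\rho_\infty<2$. At most $3\delta n'\le0.075hN$ edges are deleted. By expansion, the remaining components with at most $N/2$ vertices have at most $0.15N$ vertices in total. Hence one component has at least $0.85N$ vertices.

Consecutive points of a path are at distance at most $1$. By Proposition 2.1, the images of this component therefore share one pattern and the decision $1$, and the same holds on their convex hull. For at least $0.7N$ vertices $v$, both $v$ and $\pi v$ lie in the component. So at least $0.7kN\ge0.28n'>\delta n'$ points of class 2 are misclassified, a contradiction.

Hence $\lambda_\infty(n,\infty,\delta)\le2/\epsilon\le8/(kR)\le c_7\delta/\ln n$ for large $n$. $\square$
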